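# RESCUERS AT THE LIMIT: OPTIMAL AND TRAINED RESCUE IN LORA MERGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A failing pair of merged LoRA adapters is rescued if a third adapter restores the task. Recent work builds rank-one adapters for one softmax head so that three quarters of all triples are rescued. We determine the best possible fraction and show that gradient descent can attain it. With one distracting token and any number of useful tokens, the optimal limiting fraction is either $1$ or $3/4$. It is $1$ exactly when $b+5\gamma<\log(1/\pi_*)$, where $b$ is the base log-odds margin, $\gamma$ is the required rescue margin, and $\pi_*$ is the least base weight of an extreme useful key. The threshold extends to every coalition size. We then train both LoRA factors on logistic loss, with arbitrary constant step sizes. On an open set of heads that includes the earlier one, a nonempty trained coalition fails exactly when it draws equally from two training tasks. Every such coalition is rescued by every remaining adapter, with margins that diverge during training. The results concern a single attention head and make no empirical claim.

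## 1 INTRODUCTION

LoRA stores a fine-tuned skill as a low-rank product $BA$ (Hu et al., 2022), and several skills can be merged by adding their products (Ilharco et al., 2023). Whether a merge preserves a task is not monotone in the set of adapters. Anonymous (2026) calls it a *rescue* when a failing pair becomes feasible after one more addition.

The main theorem of that paper uses a three-token softmax head and two prescribed types of rank-one adapters. Opposite types fail together, and any third adapter repairs them, with log-odds margin $0.25$. In a balanced bank, the rescued fraction of triples tends to $3/4$. The theorem does not say whether this fraction can be exceeded. As its authors note, it also does not say whether training produces such adapters. We answer both questions in this model.

Consider the same three-token head. Train one adapter to ignore the first useful token, and another to ignore the second. Their leading effects have size $\log T$ after $T$ steps and cancel in the merge. Each also retains a push of size $\sqrt{\log T}$ toward the distractor, and these pushes add. The pair fails. Any third adapter brings back an effect of size $\log T$ and corrects the prediction.

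**The optimal density.** We locate the exact threshold at which every pair can be rescued by every other adapter (Theorem 1). On one side, an open set of adapters has density one. This is possible with three tokens, correct singletons, and the same base and rescue margins as the earlier theorem. On the other side, no bank exceeds $3/4$ in the limit, and we find the exact maximum number of rescue directions for every bank size.

**Rescue from training.** Gradient descent produces an extremal bank without prescribed score coordinates (Theorem 2). We determine its whole feasible family. The result allows any number of distractors, and the rescued coalitions can satisfy the training tasks as well. With suitable keys and merge scale, training also attains density one (Corollary 1).

**The role of the factorization.** In the three-token head with $b\ge2$, full fine-tuning on the same tasks with step size at most one never produces a failing pair (Proposition 2).

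## 2 RELATED WORK

**Rescue.** Anonymous (2026) is the closest work. We use its definition, its log-odds identity (1), and its two-type bank, which supplies the lower bound in Theorem 1(b). Its Theorems 3 and 4 give sufficient conditions for positive density under assumed score laws. Its Appendix C rescues every triple with nearly identical updates, but uses two heads with a signed readout, and every singleton fails. Theorem 1(a) borrows the idea of nearly identical updates and decides when one head suffices. Javadli et al. (2027) observe a related effect in language models, where further adapters can hide an unsafe pair.

**Training and merging.** Li et al. (2025) prove guarantees for task vectors in a nonlinear Transformer. Xu et al. (2026) show that regularized LoRA minimizers merge well in linear classification with nearly orthogonal tasks. Peng et al. (2026) show that training both factors can distort a federated aggregate. Max-margin limits are known for linear predictors, linear networks, and attention (Soudry et al., 2018; Nacson et al., 2019; Tarzanagh et al., 2023). Those leading terms cancel in our merges, so we need the next term. Our derivation uses the balance between factors studied by Du et al. (2018).

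**Extremal counting.** Our upper bounds reduce rescue to a forbidden-clique condition. The subsequent counts follow Goodman (1959) and de Caen (1983). The equality case uses Mantel (1907), and the higher-order construction uses Pikhurko (2025).

## 3 RESCUE AND ITS OPTIMAL DENSITY

Fix an input $x$ and keys $k_j$, with the attention scale absorbed into the keys. A coalition $S\subseteq[n]$ has query $q(S)=(W_0+\sum_{i\in S}D_i)x$ and attention $p_j(S)\propto e^{\langle k_j,q(S)\rangle}$. Useful tokens have value $+1$, distractors have value $-1$, and the attention output is the classification margin. Let $\Lambda(S)$ be the logarithm of distracting mass divided by useful mass. The coalition is correct exactly when $\Lambda(S)<0$.

**Definition 1** (Rescue of order $r$). For $\gamma\ge0$, a *rescue direction* is a pair $(P,i)$ with $|P|=r$, $i\notin P$, and
$$\Lambda(P)\ge\gamma,\qquad \Lambda(P\cup\{i\})<-\gamma.$$
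Let $R_r$ count these directions, and let $N_r$ count the distinct sets $P\cup\{i\}$. The *direction density* is $R_r/[(n-r)\binom nr]$. The *coalition density* is $N_r/\binom n{r+1}$.

Ordinary rescue is the case $r=2$, $\gamma=0$. The earlier theorem certifies limiting direction density $1/2$ and coalition density $3/4$ at $\gamma=0.25$.

### 3.1 A sharp threshold for complete rescue

Suppose there is one distractor. Let $\pi_j$ be the base attention conditioned on the useful tokens, and put $\bar k=\sum_j\pi_jk_j$ and $w_j=k_j-\bar k$. Identify the span of the $w_j$ with $\mathbb R^d$, and assume $d\ge1$. Let $z_i$ be the projection of $D_ix$ on this span, and put $h_i=\langle k_{\rm dis}-\bar k,D_ix\rangle$. Then
$$\Lambda(S)=-b+H_S-K(Z_S),\qquad K(z)=\log\sum_j\pi_je^{\langle w_j,z\rangle},\tag{1}$$
where $H_S=\sum_{i\in S}h_i$, $Z_S=\sum_{i\in S}z_i$, and $b=-\Lambda(\varnothing)$. We assume $b>0$ and that the distracting key lies outside the affine hull of the useful keys. Rank-one updates then realize every $(h_i,z_i)\in\mathbb R^{1+d}$.

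Give each vertex $v$ of $\operatorname{conv}\{w_j\}$ the weight $\sum_{j:w_j=v}\pi_j$. Let $\pi_*$ be the least vertex weight, and write $\Gamma=\log(1/\pi_*)$.

**Theorem 1** (Optimal rescue density). *Let $n>r\ge2$ and $\gamma\ge0$. Direction density one is attainable if and only if*
$$\boxed{\,b+(2r+1)\gamma<\Gamma.\,}\tag{2}$$

*(a) If (2) holds, there is a nonempty open set $U\subset\mathbb R^{1+d}$, independent of $n$, such that every bank drawn from $U$ satisfies*
$$\Lambda(S)>\gamma\quad(|S|=r),\qquad \Lambda(S)<-\gamma\quad(|S|>r).$$
*Both densities equal one. At $\gamma=0$, the set $U$ can be chosen so that all coalitions of size below $r$ are also correct.*

*(b) If (2) fails, every bank has direction density at most $1-\frac{n-r}{r(n-r+1)}$. For $r=2$, the maxima over banks satisfy*
$$\max R_2=(n-2)\Big\lfloor\frac{n^2}4\Big\rfloor,\qquad \frac{n-2}2\Big\lfloor\frac{n^2}4\Big\rfloor\le\max N_2\le\frac n2\Big\lfloor\frac{(n-1)^2}4\Big\rfloor.\tag{3}$$
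*The bounds on $N_2$ agree for even $n$. A bank with correct singletons attains $\max R_2$ and the lower bound on $N_2$. In every bank maximizing $R_2$, the pairs with $\Lambda\ge\gamma$ form a balanced complete bipartite graph.*

*Proof sketch.* Convexity of $K$ gives, for $|S|=r+1$,
$$\sum_{i\in S}\Lambda(S\setminus\{i\})-r\Lambda(S)\le\Gamma-b.\tag{4}$$
Identical adapters that favor the lightest vertex approach equality, which yields (a). If (2) fails, a rescued set cannot have $\Lambda\ge\gamma$ on all its $r$-subsets. Counting then yields (b). Appendix A gives the complete proof.

The optimal limiting fraction of rescued triples is therefore $1$ or $3/4$. For ordinary rescue it is $1$ exactly when the base gives the distractor more attention than some extreme useful key. This remains true if all singletons must be correct.

The earlier head has $\pi=(1/2,1/2)$, so $\Gamma=\log2$. Its fraction $3/4$ is optimal at $b=1.5$, whereas any $b<\log 2$ allows density one. At $b=1.5$ and $\gamma=0.25$, density one is possible exactly when $\pi_*<e^{-2.75}$.

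**An example with the earlier margins.** With two useful tokens, let $X_i,Y_i$ be their score increments relative to the distractor. Equation (1) becomes
$$\Lambda(S)=-\log\big(a_+e^{X_S}+a_-e^{Y_S}\big),\qquad a_\pm=\pi_\pm e^b.\tag{5}$$
Take $a_+=e^{-13}$ and $a_-=e^{1.5}-a_+$, so $b=1.5$. Allow any $X_i\in[4.5,5.3]$ and $Y_i\in[-1.05,-0.95]$. Singletons have $\Lambda<-0.44$. Pairs have $\Lambda\ge-\log(e^{-2.4}+e^{-0.4})>0.27$. All larger coalitions have $\Lambda<-0.5$. The densities rise from $1/2$ and $3/4$ to one.

### 3.2 Larger coalitions without complete rescue

When (2) fails, the missing direction density is asymptotically at least $1/r$. This order cannot be improved in general.

**Proposition 1** (The deficit has order $1/r$). *Suppose all keys are affinely independent and there are at least $\binom{r^3}{r}$ useful tokens. For every $b>0$, $\gamma\ge0$, and $n$ divisible by $r^3$, some bank has direction density at least $1-7/r$.*

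Appendix A.4 gives the construction.

## 4 TRAINED RESCUE: ABUNDANCE AND ITS CAUSE

### 4.1 Tasks and training rule

Let $k_+,k_-,k_1,\dots,k_m$ be affinely independent, with $m\ge1$. Three tasks share these keys. Their token values are part of their inputs, so one network serves all three.

- The *protected task* has unit input $x$. Tokens $+$ and $-$ are useful, and tokens $1,\dots,m$ are distractors. We write $\Lambda$ for its log-odds.
- *Training task* $s\in\{+,-\}$ has unit input $x_s$. Token $-s$ has value $-1$, and every other token has value $+1$.

Assume $\langle x,x_+\rangle=\langle x,x_-\rangle=\rho>0$. This includes $x_+=x_-=x$. It also includes orthogonal training inputs with $x=(x_++x_-)/\sqrt2$.

Adapter $i$ is a rank-one product $B_iA_i$ trained only on task $s_i$. Both factors follow gradient descent on $\log(1+e^{-\text{margin}})$ for $T_i$ steps, with any constant step size $\eta_i>0$. Training starts at $B_{i,0}=0$ and a row vector $A_{i,0}$ with $A_{i,0}x_{s_i}\ne0$.

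Let $\theta_j^s=p_j/p_s$ be the base attention ratio at input $x_s$. For both signs $s$, assume
$$\langle k_j-k_s,k_l-k_s\rangle>0\qquad\text{for all tokens }j,l\ne s,\tag{6}$$
$$\sum_{j=1}^m\theta^s_j\max\{0,\langle k_l-k_s,k_j-k_{-s}\rangle\}<\langle k_s-k_l,k_s-k_{-s}\rangle\qquad(1\le l\le m).\tag{7}$$
These conditions are open. For orthonormal keys, they say only that token $s$ starts ahead of tokens $1,\dots,m$ on task $s$.

The head of Anonymous (2026) has
$$k_\pm=(-\log2,\pm1,0),\qquad k_1=(-b,0,1),\qquad W_0x=(1,0,0).\tag{8}$$
It satisfies (6). With $x_\pm=x$ and $b_0=b-\log2$, condition (7) reads $b_0^2e^{-b_0}<2$. This holds for every $b>0$.

### 4.2 The feasible family after training

Call a coalition *balanced* if it contains equally many adapters of each type.

**Theorem 2** (Gradient descent makes every adapter a rescuer). *Fix a head and inputs satisfying (6)–(7), together with $n$, the types, and the step sizes. There is $\varepsilon>0$ with the following property. Fix initializations with $\|A_{i,0}\|\le\varepsilon$, and let $\log T_i=\log T+o(\sqrt{\log T})$. Then there is $c>0$ such that, for all large $T$ and every nonempty $S$,*
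$$\boxed{\Lambda(S)\ge c\sqrt{\log T}\ \text{ if $S$ is balanced},\qquad \Lambda(S)\le-c\log T\ \text{ otherwise}.}\tag{9}$$
*If $x_+=x_-=x$, no bound on the initializations is needed. If $\langle x_+,x_-\rangle\le0$, every coalition is also correct on the training task of each of its members.*

*Proof sketch.* The factor $B_i$ stays in a cone on which token $s_i$ gains against every other token. Its component along $k_+-k_-$ grows like $\sqrt{\log T}$. Its orthogonal component converges to a nonzero vector pointing toward the distractors. The other factor also grows like $\sqrt{\log T}$ and multiplies both components. Balanced merges cancel the larger product and retain the smaller. Appendix B gives the complete proof.

Adding one adapter to a balanced coalition unbalances it. Hence every failing nonempty coalition is rescued by every remaining adapter, at any fixed margin. When $\langle x_+,x_-\rangle\le0$, the rescued coalition is correct on all three tasks.

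With $n_\pm$ adapters of each type, $R_2=n_+n_-(n-2)$ and $N_2=R_2/2$. For $m=1$ and $n_+=n_-$, these are the maxima in (3). In head (8), training thus achieves the earlier count for every $b>0$ and every margin. It also rescues larger coalitions that the earlier bank does not. There, a balanced quadruple fails, and every extension has $\Lambda\ge3.25-\log\cosh3.5>0$.

Training reaches the other side of the threshold as well.

**Corollary 1** (Trained banks of density one). *Take two useful tokens, one distractor, and any $b,\pi,r,\gamma$ satisfying (2). There are a type $s$ and a nonempty open set of key triples with the following property. Choose a base query giving $b$ and $\pi$, and set $x_\pm=x$. Train all $n$ adapters on task $s$ as in Theorem 2, and merge at scale $\|k_+-k_-\|/\log T$. For all large $T$, the conclusions of Theorem 1(a) hold.*

### 4.3 A contrast: full fine-tuning

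**Proposition 2** (No failing pair without the factorization). *Use head (8) with $b\ge2$ and $x_\pm=x$. Train each matrix $D_i$ directly by gradient descent from zero, with step size at most one. Every pair is correct on the protected task, for all training lengths.*

These updates also have rank at most one, because each is trained on one input. The difference between density zero and density $3/4$ therefore comes from training the two factors. Appendix B.4 gives the proof.

## 5 LIMITATIONS AND CONCLUSION

With one distractor, a single inequality decides whether the optimal fraction of rescued triples is one or three quarters. Gradient descent on LoRA factors attains both values. Abundant rescue can therefore be derived from tasks and a training rule, without assuming a score distribution.

Theorem 1 does not cover several distractors. At positive margin, part (a) does not promise correct singletons throughout its range. The training results use one example per task, query-only updates, and equal overlaps with the protected input. They are asymptotic in $T$ for a fixed bank. Corollary 1 also chooses the keys and merge scale. Whether the same mechanism explains rescue in multilayer pretrained models remains open.

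## REFERENCES

Anonymous. Rescuers matter: Rethinking conflict in LoRA merging. Under review for ICLR 2027, 2026.

D. de Caen. Extension of a theorem of Moon and Moser on complete subgraphs. *Ars Combinatoria*, 16:5–10, 1983.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

A. W. Goodman. On sets of acquaintances and strangers at any party. *American Mathematical Monthly*, 66:778–783, 1959.

E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

G. Ilharco et al. Editing models with task arithmetic. *ICLR*, 2023.

O. Javadli, A. Zimina, and J. Javadov. Refusal erosion predicts which individually safe LoRA adapters become unsafe when merged. arXiv:2612.41533, 2027.

H. Li et al. When is task vector provably effective for model editing? A generalization analysis of nonlinear Transformers. *ICLR*, 2025.

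W. Mantel. Problem 28. *Wiskundige Opgaven*, 10:60–61, 1907.

M. S. Nacson et al. Convergence of gradient descent on separable data. *AISTATS*, 2019.

H. Peng, H. Yu, X. Li, and Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.

O. Pikhurko. Constructions of Turán systems that are tight up to a multiplicative constant. *Advances in Mathematics*, 2025. arXiv:2406.07443.

D. Soudry et al. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

D. A. Tarzanagh, Y. Li, X. Zhang, and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023.

Z. Xu et al. A margin perspective on LoRA: Robustness to catastrophic forgetting and adapter merging (MaLoRA). arXiv:2611.14397, 2026.

## A PROOF OF THE DENSITY THEOREM

### A.1 An inequality between a coalition and its subsets

**Lemma 1.** *Inequality (4) holds for every bank and every set $S$ of size $r+1$.*

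*Proof.* Put $z=Z_S/(r+1)$. The $h_i$ cancel on the left of (4), leaving
$$-b+rK((r+1)z)-\sum_{i\in S}K(Z_{S\setminus\{i\}}).$$
The vectors $Z_{S\setminus\{i\}}$ have mean $rz$. By convexity, the expression is at most $-b+F(z)$, where
$$F(z)=rK((r+1)z)-(r+1)K(rz).$$
Choose a vertex $v$ maximizing $\langle v,z\rangle$. Every $\langle w_j,z\rangle$ is at most $\langle v,z\rangle$, so $K((r+1)z)\le K(rz)+\langle v,z\rangle$. Keeping only the terms at $v$ gives $K(rz)\ge r\langle v,z\rangle-\Gamma$. Hence
$$F(z)\le r\langle v,z\rangle-K(rz)\le\Gamma.\qquad\square$$

### A.2 Complete rescue on an open set

Assume (2). Let $v$ be a vertex of weight $\pi_*$. Choose $\zeta$ such that $v$ is the unique maximizer of $\langle\cdot,\zeta\rangle$ on the hull. As $t\to\infty$,
$$K(t\zeta)=t\langle v,\zeta\rangle-\Gamma+o(1).\tag{10}$$
Thus $F(t\zeta)\to\Gamma$. Some $z$ therefore has $F(z)>b+(2r+1)\gamma$, which is equivalent to
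$$\frac{b+\gamma+K(rz)}r<\frac{b-\gamma+K((r+1)z)}{r+1}.$$
Choose $h$ strictly between the two sides. Write $\Psi(h,z)=-b+h-K(z)$ and $u=(h,z)$. Then
$$\Psi(ru)>\gamma,\qquad\Psi((r+1)u)<-\gamma.\tag{11}$$
Let $U$ be an open ball about $u$ on which (11) holds.

For any bank in $U$, the mean $\bar u$ of a nonempty coalition lies in $U$, and $\Lambda(S)=\Psi(|S|\bar u)$. This settles sizes $r$ and $r+1$. The function $t\mapsto\Psi(t\bar u)$ is concave and smaller at $r+1$ than at $r$. It therefore decreases after $r+1$, which settles all larger sizes.

To make smaller coalitions correct at $\gamma=0$, put $\chi(t)=K(t\zeta)$ and $\varphi(t)=(b+\chi(t))/t$. We have $\varphi(t)\to\infty$ as $t\downarrow0$. By (10) and $b<\Gamma$, it approaches its limit at infinity from below. It therefore has a global minimizer $t_*>0$. Moreover,
$$(t^2\varphi'(t))'=t\chi''(t)>0,$$
since $\chi''$ is the variance of the nonconstant quantity $\langle w_j,\zeta\rangle$ under tilted weights. The minimizer is thus unique.

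Take $z=t_*\zeta/r$. Among $j=1,\dots,r+1$, the quantity $(b+K(jz))/j$ has a strict minimum at $j=r$. Choose $h$ above this minimum and below the other values. Then $\Psi(ru)>0$, while $\Psi(ju)<0$ for every other $j\le r+1$. Take a ball preserving these inequalities and average as before. This proves Theorem 1(a).

### A.3 Counting when complete rescue is impossible

Suppose (2) fails. Let $\mathcal E$ be the family of $r$-sets with $\Lambda\ge\gamma$. For $|S|=r+1$, let $j_S$ count its subsets in $\mathcal E$. If $j_S=r+1$ and $\Lambda(S)<-\gamma$, Lemma 1 gives (2), a contradiction. Every rescued $S$ therefore has $1\le j_S\le r$ and contributes $j_S$ directions.

For $|Q|=r-1$, let $\deg Q$ count the members of $\mathcal E$ containing $Q$. Then
$$R_r\le\sum_Sj_S(r+1-j_S)=\sum_Q\deg Q\,(n-r+1-\deg Q).\tag{12}$$
Both sums count pairs of $r$-sets $P\in\mathcal E$, $P'\notin\mathcal E$ with $|P\cap P'|=r-1$.

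Put $p=|\mathcal E|/\binom nr$. The mean of $\deg Q$ is $p(n-r+1)$. By concavity, (12) is at most $r(n-r+1)\binom nr p(1-p)$. Also $R_r\le(n-r)|\mathcal E|$. With $r'=r(n-r+1)/(n-r)>2$, the direction density is at most
$$\min\{p,\ r'p(1-p)\}\le1-1/r'.$$
For the last step, use the first term when $p\le1-1/r'$. The second term is decreasing beyond that point and equals $1-1/r'$ there.

Now let $r=2$ and $M=\lfloor n^2/4\rfloor$. Each rescued triple contributes exactly two to the middle sum in (12). Hence $2N_2\le n\lfloor(n-1)^2/4\rfloor$. Since $j(n-j)\le M$ for integers $j$, we also have
$$R_2\le\min\{(n-2)|\mathcal E|,\ nM-2|\mathcal E|\}\le(n-2)M.$$
Equality forces $|\mathcal E|=M$, with every edge rescued by every other vertex. The graph is then triangle-free. Mantel's theorem states that the only triangle-free graph on $n$ vertices with $M$ edges is $K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$.

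For attainment, we use the two-type construction of Anonymous (2026). The $w_j$ are centered and span $\mathbb R^d$, so $K$ tends to infinity along every ray. Choose $h>(b+\gamma)/2$, and then $z$ with $K(z),K(-z)>3h+\gamma$. Split the bank as evenly as possible between $(h,z)$ and $(h,-z)$. Opposite pairs have $\Lambda=2h-b>\gamma$. Singletons and mixed triples have $Z_S=\pm z$, and hence $\Lambda<-\gamma$. This gives $(n-2)M$ directions in $(n-2)M/2$ triples and completes Theorem 1. $\square$

### A.4 Proof of Proposition 1

Pikhurko (2025, Theorem 1.1) proves the following. For all $N>r\ge1$, there is a family $\mathcal Q$ of at most $\frac{6.239}{r+1}\binom Nr$ subsets of $[N]$, each of size $r$, such that every $(r+1)$-set contains a member of $\mathcal Q$.

Take $N=r^3$, split the adapters equally into $N$ types, and assign a distinct useful token to each $Q\in\mathcal Q$. Affine independence lets us prescribe all score increments relative to the distractor. Type $a$ gives token $Q$ the increment $\lambda$ if $a\in Q$, and $-(r-\frac12)\lambda$ otherwise. Unassigned useful tokens receive $-\lambda$.

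If $r$ distinct types form a set outside $\mathcal Q$, every useful score falls by at least $\lambda/2$. For any $r+1$ distinct types, some useful score rises by $\lambda/2$. For large $\lambda$, the first coalition has $\Lambda>\gamma$ and the second has $\Lambda<-\gamma$.

A uniform direction $(P,i)$ repeats a type with probability at most $\binom{r+1}2/r^3\le3/(4r)$. Given no repetition, the type set of $P$ is uniform. The direction density is therefore at least $1-3/(4r)-6.239/(r+1)\ge1-7/r$. $\square$

## B PROOF OF THE TRAINING RESULTS

Put $\kappa=\|k_+-k_-\|$ and $\hat k=(k_+-k_-)/\kappa$. Let $f_l$ be the component of $k_l-k_+$ orthogonal to $\hat k$. It is also the orthogonal component of $k_l-k_-$. Affine independence makes $f_1,\dots,f_m$ linearly independent. We identify the types with $\pm1$.

### B.1 Two terms of the training trajectory

Fix one adapter of type $s$ and write $\alpha_t=A_tx_s$. Gradient descent commutes with negating both factors, so we may assume $\alpha_0>0$.

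**Lemma 2.** *There are $\nu_1,\dots,\nu_m>0$ such that, with $L_t=(\log t)/\kappa$,*
$$\alpha_t=\sqrt{L_t}+o(1),\qquad B_t=s\sqrt{L_t}\,\hat k+\sum_l\nu_lf_l+o(1).$$
*For fixed head, task, and step size, the $\nu_l$ have a positive lower bound that is uniform over $0<\alpha_0\le1$.*

*Proof.* Put $\Delta_*=k_s-k_{-s}$ and $\Delta_l=k_l-k_{-s}$. Let $p_{j,t}$ be the attention on the training input, and set $\theta_{l,t}=p_{l,t}/p_{s,t}$. The loss is $\psi(p_{-s,t})$, where $\psi(p)=\log(1+e^{2p-1})$ has derivative in $[1/2,2]$. Its negative gradient in the query is
$$g_t=\phi_t\Big(\Delta_*+\sum_l\theta_{l,t}\Delta_l\Big),\qquad\phi_t=\psi'(p_{-s,t})\,p_{-s,t}\,p_{s,t}.\tag{13}$$
The updates are
$$B_{t+1}=B_t+\eta\alpha_tg_t,\qquad\alpha_{t+1}=\alpha_t+\eta\langle B_t,g_t\rangle,\qquad A_t=A_0+(\alpha_t-\alpha_0)x_s^\top.\tag{14}$$
Constants $c,C>0$ below are independent of $t$ and may change between uses.

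**An invariant cone.** Consider the compact convex set
$$\mathcal C=\Big\{\Delta_*+\sum_l\theta_l\Delta_l:0\le\theta_l\le\theta^s_l\Big\}.$$
For $v,v'\in\mathcal C$, condition (6) at token $-s$ gives $\langle v,v'\rangle>0$. Condition (7) gives $\langle k_s-k_l,v\rangle>0$. Both quantities are bounded away from zero by compactness.

Set $\mu_t=\eta\sum_{\tau<t}\alpha_\tau\phi_\tau$. We claim that $\alpha_t\ge\alpha_0$ and $B_t\in\mu_t\mathcal C$. This holds at $t=0$. If it holds at $t$, then
$$\theta_{l,t}=\theta_l^s\exp(-\alpha_t\langle k_s-k_l,B_t\rangle)\le\theta^s_l,\tag{15}$$
so $g_t\in\phi_t\mathcal C$. Convexity gives $B_{t+1}\in\mu_{t+1}\mathcal C$. Also $\langle B_t,g_t\rangle\ge0$, so $\alpha_{t+1}\ge\alpha_t$. The claim follows.

In particular, $\alpha_t$, $\|B_t\|$, and $\beta_t=\langle B_t,\Delta_*\rangle$ are nondecreasing, with $\beta_1>0$ and $\beta_t\asymp\|B_t\|\asymp\mu_t$. Put $y_t=\alpha_t\beta_t$. The ratio $p_{-s,t}/p_{s,t}$ equals its initial value times $e^{-y_t}$. With (15), this gives $p_{s,t}\ge p_{s,0}$. Consequently,
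$$\|g_t\|\asymp\langle g_t,\Delta_*\rangle\asymp\phi_t\asymp e^{-y_t},\qquad\theta_{l,t}\le Ce^{-cy_t}.\tag{16}$$

**The leading term.** For $t\ge1$, we have $\alpha_t\le y_t/\beta_1$ and $\beta_t\le y_t/\alpha_0$. By (14) and (16), each grows by at most $Cy_te^{-y_t}$ in one step. Also $\beta_t$ grows by at least $ce^{-y_t}$. Hence
$$ce^{-y_t}\le y_{t+1}-y_t\le Cy_t^2e^{-y_t}.$$
These increments are bounded, so $c\le e^{y_{t+1}}-e^{y_t}\le Cy_t^2$. Summing, and using that $y_t$ increases from $y_1>0$, gives $c(t-1)\le e^{y_t}\le Ct\,y_t^2$. The upper bound first implies $y_t=O(\log t)$. Substituting this back gives
$$\log t-C\le y_t\le\log t+O(\log\log t).\tag{17}$$
In particular, $\phi_t=O(1/t)$, $\theta_{l,t}=O(t^{-c})$, and $\alpha_t,\|B_t\|=O(\log t)$.

**The orthogonal term.** By (13) and (14),
$$B_t=s\frac{\beta_t}\kappa\hat k+\sum_l\nu_{l,t}f_l,\qquad\nu_{l,t}=\eta\sum_{\tau<t}\alpha_\tau\phi_\tau\theta_{l,\tau}.$$
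The summands are positive and $O(\tau^{-1-c}\log\tau)$. Thus $\nu_{l,t}$ increases to a finite limit $\nu_l>0$.

One step changes $\alpha_t^2-\|B_t\|^2$ by exactly
$$\eta^2\big(\langle B_t,g_t\rangle^2-\alpha_t^2\|g_t\|^2\big).\tag{18}$$
This is $O(t^{-2}\log^2t)$ and is summable. Therefore $\alpha_t^2-(\beta_t/\kappa)^2=O(1)$. The product of $\alpha_t$ and $\beta_t/\kappa$ is $y_t/\kappa\to\infty$, so their difference tends to zero. Each equals $\sqrt{y_t/\kappa}+o(1)$, which is $\sqrt{L_t}+o(1)$ by (17).

**Uniformity at small initialization.** Let $\alpha_0\le1$, $G=\max_{v\in\mathcal C}\|v\|$, and $J=1+2\eta G$. Then $\|g_t\|\le2G$. We show by induction that
$$\alpha_t^2\le1+J^2\|B_t\|^2.$$
If $\alpha_t\ge\|B_t\|$, expression (18) is nonpositive, so $\alpha_t^2$ grows by no more than $\|B_t\|^2$ does. If $\alpha_t<\|B_t\|$, then $\alpha_{t+1}\le J\|B_t\|\le J\|B_{t+1}\|$. Both cases preserve the bound.

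Let $t_1$ be the first step with $\|B_{t_1}\|>1$. Before it, $\|\alpha_tB_t\|\le\sqrt{1+J^2}$. The identity in (15) then gives $\theta_{l,t}\ge c_1>0$, with $c_1$ independent of $\alpha_0$. Hence $\nu_l\ge c_1\mu_{t_1}\ge c_1/G$. $\square$

### B.2 Proof of Theorem 2

Put $L=(\log T)/\kappa$. The assumption on $T_i$ gives $\sqrt{L_{T_i}}=\sqrt L+o(1)$. Let $V_i=\sum_l\nu_{il}f_l$ be the limit supplied by Lemma 2, and set $\xi_i=A_{i,0}(x-\rho x_{s_i})$. By (14), the trained row factor satisfies $A_ix=\rho\sqrt L+\xi_i+o(1)$. Thus
$$D_ix=s_i\rho L\,\hat k+\sqrt L\,(\rho V_i+s_i\xi_i\hat k)+o(\sqrt L).\tag{19}$$
By (6), the numbers $\langle k_+-k_l,\hat k\rangle$ and $\langle k_l-k_-,\hat k\rangle$ are positive. They sum to $\kappa$, so
$$0<\langle k_s-k_l,s\hat k\rangle<\kappa.\tag{20}$$

**Unbalanced coalitions.** Let $s$ be the majority type in $S$. Then
$$q(S)=\Big|\sum_{i\in S}s_i\Big|\,\rho L\,s\hat k+O(\sqrt L).$$
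By (20), for large $T$,
$$\Lambda(S)\le\log m+\max_l\langle k_l-k_s,q(S)\rangle\le-cL.$$

**Balanced coalitions.** Let $\delta>0$ be the distance from zero to $\operatorname{conv}\{f_l\}$. For nonempty balanced $S$, write $V=\sum_{i\in S}V_i=\sum_lc_lf_l$, where $c_l=\sum_{i\in S}\nu_{il}>0$. Since
$$\sum_lc_l\langle f_l,V\rangle=\|V\|^2\ge\delta^2\Big(\sum_lc_l\Big)^2,$$
some distractor $l$ has $\langle f_l,V\rangle\ge\delta^2\sum_jc_j$. The order-$L$ terms in (19) cancel. Using (20) and $V\perp\hat k$, we obtain
$$\Lambda(S)\ge\min_s\langle k_l-k_s,q(S)\rangle-\log2\ge\sqrt L\sum_{i\in S}\Big(\rho\delta^2\sum_j\nu_{ij}-\kappa|\xi_i|\Big)-o(\sqrt L).\tag{21}$$

If $x_\pm=x$, then $\xi_i=0$, and each summand is positive for any admissible initialization. In general, $|\xi_i|\le\|A_{i,0}\|$. Let $\nu_*>0$ be the least of the uniform lower bounds in Lemma 2 over the $n$ adapters. Choose $\varepsilon\le1$ with $\kappa\varepsilon<\rho\delta^2\nu_*$. Each summand is again positive. There are finitely many coalitions, so (9) holds for all of them simultaneously.

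**Training tasks.** Suppose $S$ has $n_s(S)\ge1$ adapters of type $s$. Lemma 2 and (14) show that its query at $x_s$ is
$$\big(n_s(S)-n_{-s}(S)\langle x_+,x_-\rangle\big)L\,s\hat k+O(\sqrt L).$$
If $\langle x_+,x_-\rangle\le0$, the coefficient in parentheses is at least one. Hence $p_{-s}/p_s\to0$, and the margin $1-2p_{-s}$ tends to one. $\square$

### B.3 Proof of Corollary 1

Express the set $U$ of Theorem 1(a) in the coordinates $(X,Y)$ of (5). In these coordinates its defining properties do not depend on the keys. Fix a point of $U$ and merge copies of it. The log-odds rise between zero and $r$ copies, so one coordinate is negative. They fall between $r$ and $r+1$ copies, so the other is positive. After relabeling, $X>0>Y$.

Choose $k_+=(X,0)$, $k_-=(Y,0)$, and $k_1=(0,\tau)$ with $0<\tau^2<-XY$. These keys are affinely independent, so a base query with the required $b$ and $\pi$ exists. The angles at $k_+$ and $k_-$ are acute, which is (6). Also $\langle k_1-k_+,k_1-k_-\rangle=XY+\tau^2<0$, so the left side of (7) vanishes.

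Train every adapter on task $+$. By (19), $D_ix/L\to\hat k$. The relative score increments at merge scale $1/L$ therefore converge to
$$\big(\langle k_+-k_1,\hat k\rangle,\ \langle k_--k_1,\hat k\rangle\big)=(X,Y)\in U.$$
All $n$ scaled adapters eventually lie in $U$. The strict key inequalities, and membership of this limit in $U$, persist under small changes of the keys. $\square$

### B.4 Proof of Proposition 2

Direct training gives $D_{t+1}x=D_tx+\eta g_t$, with $g_t$ as in (13). In head (8), $\hat k=(0,1,0)$ and $f_1=(-b_0,0,1)$. Put $z_t=\langle D_tx,s\hat k\rangle$ and $h_t=\langle D_tx,f_1\rangle$. Then $\theta_t=e^{-b_0+h_t-z_t}$, and
$$z_{t+1}-z_t=\eta\phi_t(2+\theta_t),\qquad h_{t+1}-h_t=\eta\phi_t\theta_t(1+b_0^2).$$
The first increment is positive and at most $4\eta\,p_{-s,t}(1-p_{-s,t})\le1$.

The function $(1+b_0^2)e^{-b_0}$ is nonincreasing in $b_0$ and is below $0.74$ at $b=2$. Hence
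$$h_{t+1}-h_t\le0.37\,e^{h_t-z_t}(z_{t+1}-z_t).$$
Induction from $h_0=z_0=0$ gives $h_t\le0.37z_t$. Put $E(z)=e^{-0.63z}$. Because $E$ decreases and the increments of $z_t$ are at most one,
$$E(z_t)(z_{t+1}-z_t)\le\int_{z_t}^{z_{t+1}}E(z)\,dz+E(z_t)-E(z_{t+1}).$$
Summing yields $h_t\le0.37(1/0.63+1)<1$ for all $t$. In this head, $h_t$ is the coordinate $h$ of (1), and $K=\log\cosh\ge0$. Every pair therefore has $\Lambda<-b+2\le0$. $\square$
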